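# Sleeve Functions without Well-Separation: The Sampling Complexity of Rough Curves in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A curve-based sleeve function is an unknown profile of the distance to an unknown curve. Beinert's recovery method requires this curve to be smooth and well separated. We ask what recovery costs when the curve may have corners, cross itself, and pass through one point in many directions. For curves with Hölder exponent $1/p$ and Hölder constant $L$, sampled in the unit ball of $\mathbb R^d$, we show that uniform error $\varepsilon$ is achieved deterministically with
$$d^{\max\{1,p/2\}}\,L^p\,(\varepsilon^{-1}+\sqrt d)^p$$
function values, up to logarithmic factors. This is optimal for large $d$, small $\varepsilon$, and $1\le L\le\varepsilon^{-1}+\sqrt d$. At fixed accuracy, rectifiable curves thus cost $d^{3/2}$ samples. For $p>2$, randomization saves a polynomial factor in $d$.

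**Keywords.** Sleeve functions, rough curves, adaptive sampling, tractability.

**AMS subject classification.** 41A63, 41A46, 65D15, 65Y20.

## 1 Introduction

A class of multivariate functions may have a short description and still be hard to learn from samples. Ridge functions on the ball are an example. Their metric entropy is small, but their recovery suffers from the curse of dimensionality unless the profile is restricted [MUV15].

Keiper [Kei19] introduced sleeve functions, which depend on the distance to a low-dimensional set, and recovered those based on subspaces. Beinert [Bei21] treated $\rho$-separated Jordan $C^2$-arcs. His algorithm extends the last chord and projects back to the curve, so an arc of length $L$ is traced to accuracy $\varepsilon<\rho$ with about $L/\sqrt{\rho\varepsilon}$ function and gradient queries. Aamari & Knop [AK20] use a related propagation for manifolds of positive reach in the statistical query model. In both cases, the regularity tells the algorithm where the set continues.

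For sets without regularity, the known bounds are exponential. Har-Peled, Kumar, Mount & Raichel [HKMR16] approximate any compact set from projection queries, at a cost of its covering number times a factor exponential in $d$. Black & So [BS26] identify this factor for finite sets as the kissing number. They also show that two hidden points already force exponentially many queries in a ball.

Is it then the well-separation that makes curve-based sleeve functions tractable? A curve of length one may contain about $1/\varepsilon$ spikes of length $\varepsilon$ at a single point. It has no useful bound on its curvature, reach, or doubling dimension, and the known spikes conceal the unknown ones.

### Our Contribution

We show that connectedness and a bound on the size suffice, and we determine the cost. Fix $p\ge1$ and $\kappa\in(0,1/2]$.

**Definition 1.1 (Rough Sleeve Function).** Let $d\ge2$ and $L\ge1$. A curve $\gamma:[0,1]\to B_{1/2}\subset\mathbb R^d$ is *admissible* if
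$$|\gamma(s)-\gamma(t)|\le L|s-t|^{1/p}\qquad\text{for all }s,t.$$
A profile $g:[0,3/2]\to\mathbb R$ is *admissible* if it is strictly increasing and 1-Lipschitz with $g(0)=0$ and $g(t)\ge\kappa t^2$. The corresponding *rough sleeve function* is
$$f(x):=g(\operatorname{dist}(x,\gamma)),\qquad x\in B_1.$$

Our $g$ is the function $g_2$ in [Bei21]. The case $p=1$ covers all curves of length at most $L$. For integer $p$, composition with a Hilbert curve shows that all Lipschitz images of $[0,1]^p$ in $B_{1/2}$ are covered for suitable $L$.

Let $n^{\rm det}$ be the least number of adaptively chosen values from which a deterministic algorithm approximates every such $f$ uniformly within $\varepsilon\in(0,1/2]$. Define $n^{\rm ran}$ likewise for randomized algorithms that succeed with probability $2/3$ for each $f$. Up to logarithmic factors, and in the range of Theorem 7.5, we prove the following.

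- The deterministic complexity is $d^{\max\{1,p/2\}}L^p(\varepsilon^{-1}+\sqrt d)^p$. For fixed $L$ and $\varepsilon$, the exponent of $d$ is $\max\{1+p/2,\,p\}$.
- Randomized algorithms need at most $d\,L^p(\varepsilon^{-1}+\sqrt d)^p$ values. This is optimal for $\varepsilon\le d^{-1/2}$.
- For $\varepsilon\le d^{-1/2}$, randomization therefore saves a power of $d$ exactly when $p>2$.

The algorithm never computes a tangent. It asks whether certain large balls meet the curve, and it explores any point for which about half of the relevant balls have been tested, all positively.

### Roadmap

Section 2 collects standard tools. Section 3 turns samples into ball tests, and Section 4 studies the geometry of these tests. We recover the curve in Section 5 and the function in Section 6. Section 7 proves the lower bounds.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $B_r$ for the closed ball of radius $r$ around the origin, and $\#$ for cardinality. Curves are identified with their ranges when distances are taken. Algorithms are measurable and use exact values. Put
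$$H:=\varepsilon^{-1}+\sqrt d,\qquad \Lambda:=\log(dL/\varepsilon).$$
Constants $c,C>0$ depend only on $p$ and $\kappa$. The notation $a\lesssim b$ means $a\le C\Lambda^Cb$.

We use four standard facts.

**(F1)** Marginals of log-concave functions are log-concave [Pre73].

**(F2)** If $u$ is uniform on the unit sphere of $\mathbb R^k$, then $\mathbb P[\langle x,u\rangle>t|x|]\le e^{-kt^2/2}$ for $t\ge0$. For large $k$, the probability that $u$ lies within $1/4$ of a given subspace of dimension at most $k/2$ is at most $e^{-ck}$. Both are instances of concentration on the sphere [Bal97].

**(F3)** A Poisson variable $N$ with mean $\lambda$ satisfies $\mathbb P[|N-\lambda|\ge t]\le2e^{-t^2/(2\lambda+2t)}$. A Poisson process $X$ with intensity $\mu$ satisfies $\mathbb E\exp\sum_X\psi=\exp\int(e^\psi-1)\,d\mu$ for $\psi\ge0$.

**(F4)** The Hilbert order $b_1,b_2,\dots$ of $\{0,\dots,2^l-1\}^k$ satisfies $|b_{i+1}-b_i|=1$ and $|b_i-b_j|\le C_k|i-j|^{1/k}$, since it traverses each dyadic subcube consecutively.

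## 3 Ball Tests for an Unknown Profile

As in [Bei21], we calibrate the profile along a ray pointing at the curve. We find this ray from comparisons, which is a familiar device for smooth functions [SX26]. Rapidly decreasing steps, in the spirit of lexicographic differentiation [Nes05], make it work at ambiguity points too.

**Lemma 3.1 (Calibration).** *Let $0<\lambda\le1/40$. From $C(d\log(d/\lambda)+1/\lambda)$ values, one deterministically finds a point $z_*$ and a unit vector $v$ such that $\operatorname{dist}(z_*,\gamma)\le\lambda$ and*
$$\rho\le\operatorname{dist}(z_*-(\rho+\lambda)v,\gamma)\le\rho+4\lambda\qquad(0\le\rho\le1/8).$$
*All these points lie in $B_1$.*

*Proof.* Put $\zeta:=\kappa\lambda^2/2$, $\eta:=\zeta/(14\sqrt d)$, and $x_0:=\frac34e_1$. The $k$th *probe*, in a unit direction $w_k$, evaluates $f$ at $x_{k-1}\pm\eta^kw_k$. Let $x_k=x_{k-1}+\sigma_k\eta^kw_k$ be a point with the smaller value, and let $x_k'$ be the other.

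Let $x_*$ be the point reached after all probes, $y$ a nearest curve point to it, and $u:=y-x_*$. Since $|x_*-x_k|\le2\eta^{k+1}$,
$$|x_k-y|\le\operatorname{dist}(x_k,\gamma)+4\eta^{k+1}\le|x_k'-y|+4\eta^{k+1}.$$
Both norms are at most $3/2$. Taking the difference of their squares gives $\sigma_k\langle w_k,y-x_{k-1}\rangle\ge-3\eta$, and hence
$$\sigma_k\langle w_k,u\rangle\ge-5\eta\qquad\text{for every }k.$$

In any two-dimensional subspace, one probe thus yields antipodal unit vectors $a,b$ with $\langle a,u\rangle\ge-5\eta$ and $\langle b,u\rangle\le5\eta$. We bisect an arc between them by further probes, keeping these inequalities, until $|a-b|\le\eta$. Then $|\langle a,u\rangle|\le7\eta$. Doing this $d-1$ times, always orthogonally to the vectors already found, takes $Cd\log(1/\eta)$ probes.

Let $v$ be the remaining unit direction, with $\langle v,e_1\rangle\le0$. We have $|u-\langle u,v\rangle v|\le\zeta/2$ and $\langle u,e_1\rangle\le-1/5$. Hence $\langle u,v\rangle>0$ and $\bigl|u-|u|v\bigr|\le\zeta$. Since $y$ is a nearest curve point along all of $[x_*,y]$,
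$$\bigl|\operatorname{dist}(x_*+tv,\gamma)-(|u|-t)\bigr|\le\zeta\qquad(0\le t\le|u|).\tag{1}$$
These points are within $\zeta$ of $[x_*,y]$ and so lie in $B_1$.

Start at $t_0:=0$ and evaluate $f_j:=f(x_*+t_jv)$. Stop if $f_j\le\kappa\lambda^2$, and otherwise put $t_{j+1}:=t_j+f_j/2$. Write $a_j:=|u|-t_j$. Before stopping, $2\zeta<f_j\le a_j+\zeta$, so $a_{j+1}\ge0$. Moreover,
$$f_j\ge\kappa\max\{\lambda,a_j-\lambda\}^2\ge\kappa(a_j+\lambda)^2/9.$$
Each step therefore increases $1/(a_j+\lambda)$ by at least $\kappa/18$, and there are at most $18/(\kappa\lambda)$ steps.

The last point $z_*$ has distance at most $\lambda$ from $\gamma$. By (1), its index satisfies $0\le a_j\le2\lambda$, so $t_j\ge1/5-2\lambda\ge1/8+\lambda$. Another application of (1) gives the assertion. ∎

Comparing $f(x)$ with $f(z_*-(\rho+\lambda)v)$ now decides whether $\operatorname{dist}(x,\gamma)\le\rho$, with tolerance $4\lambda$.

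We fix the remaining parameters. Let $T:=C_0\Lambda$, where $C_0\ge1$ is chosen in Section 6, and put
$$\alpha:=\frac1{36T},\qquad\beta:=\frac\alpha8,\qquad r:=\frac{\sqrt d}\beta,\qquad\tau:=\frac1{8r},\qquad R:=\frac{16H}\beta.$$
Apply Lemma 3.1 with $\lambda:=\tau/(4R)$. **Until the end of Section 5, all lengths are multiplied by $R$.** The curve then lies in $B_{R/2}$, has Hölder constant $RL$, and passes within $\tau$ of $z_*$.

A *test* is a pair $(x,s)\in\Omega:=B_R\times[0,r^2]$. Since $r+\tau\le R/8$, two function values label it *positive* or *negative* in such a way that
$$\operatorname{dist}(x,\gamma)\le\sqrt s+\tau\ \Longrightarrow\ (x,s)\text{ positive}\ \Longrightarrow\ \operatorname{dist}(x,\gamma)\le\sqrt s+2\tau.\tag{2}$$

## 4 Geometry of the Tests

On $\mathbb R^d\times\mathbb R$, consider the measure and the paraboloids
$$d\nu:=\tfrac12(2\pi)^{-d/2}e^{-s/2}\,dx\,ds,\qquad D^t(y):=\{(x,s):|x-y|^2\le s+2t\}.$$
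Write $D:=D^0$ and $D^t(S):=\bigcup_{y\in S}D^t(y)$. Thus $D(y)$ consists of the balls containing $y$.

Integration over $s$ gives $\nu(D^t(y))=e^t$. Under the normalized measure on $D^t(y)$, the vector $G:=x-y$ is standard Gaussian. On $D(y)$, moreover, $s=|G|^2+E$ with an independent exponential variable $E$ of mean 2. The quantity $\nu(D(S))$ is the Gaussian Shtarkov integral of $S$, which is closely related to the Wills functional [Mou23].

The *exposure* of $y$ with respect to a finite set $S$ is
$$\operatorname{ex}_S(y):=\nu(D(y)\setminus D(S)).$$
With the normal distribution function $\Phi$, we have
$$\nu(D(y)\cap D(z))=2\Phi(-|y-z|/2)\in\bigl[1-|y-z|/2,\ e^{-|y-z|^2/8}\bigr].$$
Consequently,
$$|\operatorname{ex}_S(y)-\operatorname{ex}_S(z)|\le\tfrac12|y-z|,\qquad 1-\operatorname{ex}_S(y)\le\#S\,e^{-\operatorname{dist}(y,S)^2/8}.\tag{3}$$

The next lemma is the geometric core of the method. It rules out a large family of paraboloids that share one half of their mass and are disjoint on the other. In coding terms, passing to a subcode improves the probability of correct decoding, a principle that goes back to Ahlswede & Dueck [AD76]. We need a version that loses only a logarithmic factor in size.

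**Lemma 4.1 (Thinning).** *Let $10\,\#Y\le e^T$ and $\nu(D(Y))\ge(\frac12-\alpha)\#Y$. For every positive integer $k\le\alpha\,\#Y/3$, there is a $k$-element set $I\subset Y$ with $\nu(D(I))\ge(\frac12+3\alpha)k$.*

*Proof.* Put $a:=\frac12+3\alpha\le\frac35$. Starting from $I=\emptyset$, add points $y\in Y$ with $\operatorname{ex}_I(y)>a$ one at a time. If $k$ points are added, we are done. Suppose instead that $\#I<k$ and $\operatorname{ex}_I\le a$ on $Y$.

For $y\in Y$, consider
$$F(t):=\nu(D(y)\setminus D^t(I))=\mathbb P\bigl[2\langle G,y-z\rangle+|y-z|^2>E+2t\ \text{ for all }z\in I\bigr].$$
These inequalities define a convex set in $(G,E,t)$, so $F$ is log-concave by (F1). Further, $F(0)\le a$ and $F(-T)\ge1-\#I\,e^{-T}\ge9/10$. Hence
$$F(1)\le F(0)\Bigl(\frac{F(0)}{F(-T)}\Bigr)^{1/T}\le a\Bigl(\frac23\Bigr)^{1/T}\le a-\frac1{6T}=\frac12-3\alpha.$$
Summing over $y$, we obtain the contradiction
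$$\nu(D(Y))\le\nu(D^1(I))+(\tfrac12-3\alpha)\#Y\le ek+(\tfrac12-3\alpha)\#Y\le(\tfrac12-2\alpha)\#Y.\qquad∎$$

We next replace $\nu$ by one finite set of tests that serves all curves. Fix a $\tau$-net $\mathcal G\subset B_{R/2}$ with $\#\mathcal G\le(1+R/\tau)^d$, and put
$$m:=4\beta^{-2}\log(30\cdot5^d\,\#\mathcal G)\lesssim d.$$

**Lemma 4.2 (Universal Tests).** *Let $X$ be a Poisson process on $\Omega$ with intensity $m\nu$. Each of the following holds with probability at least $9/10$.*

*(i) For all $S\subset\mathcal G$,*
$$\bigl|\#(X\cap D(S))-m\,\nu(D(S))\bigr|\le2\beta m\,\#S.$$

*(ii) For all $z\in B_{R/2}$ and all unit vectors $v$,*
$$\sum_{(x,s)\in X\cap D^2(z)}(1+|\langle x-z,v\rangle|)^2\le Cm.$$

*Proof.* (i) For $y\in\mathcal G$, Markov's inequality gives $\nu(D(y)\setminus\Omega)\le(d+2)/r^2\le\beta$. If $\#S=j$, the count is thus Poisson with a mean that is at most $mj$ and within $\beta mj$ of $m\nu(D(S))$. By (F3), it deviates from its mean by $\beta mj$ with probability at most $2e^{-\beta^2mj/4}$. Summing over all $j\ge1$ and the at most $(\#\mathcal G)^j$ sets gives less than $1/10$.

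(ii) Take a $1/2$-net of the unit sphere with at most $5^d$ points. For $v$ in this net and $y\in\mathcal G$, let $\psi:=\frac14(1+\langle x-y,v\rangle^2)\mathbf 1_{D^3(y)}$. Then
$$\int(e^\psi-1)\,d\nu\le e^{13/4}\sqrt2<37,$$
so $\mathbb P[\sum_X\psi>38m]\le e^{-m}$ by (F3). With probability at least $29/30$, none of these events occurs.

The map $v\mapsto\bigl(\sum_{X\cap D^3(y)}\langle x-y,v\rangle^2\bigr)^{1/2}$ is a seminorm, so its maximum on the sphere is at most twice its maximum on the net. Given $z$, choose $y\in\mathcal G$ within $\tau$ of it. Since $4r\tau+\tau^2\le2$, we have $\Omega\cap D^2(z)\subset D^3(y)$. Together with $|\langle x-z,v\rangle|\le1+|\langle x-y,v\rangle|$, this proves (ii). ∎

By (2), every positive test belongs to
$$P_\gamma:=\{(x,s)\in\Omega:\operatorname{dist}(x,\gamma)\le\sqrt s+2\tau\}.$$
We bound this set by Kolmogorov's dyadic chaining. The transition at $p=2$ arises here, because Lemma 4.2(ii) controls second moments.

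**Lemma 4.3 (Positive Tests).** *Let $q\in\{2,p\}$, and let $\mu$ be a measure on $\Omega$ with*
$$\int_{D^2(z)}(1+|\langle x-z,v\rangle|)^q\,d\mu\le A$$
*for all $z\in B_{R/2}$ and all unit vectors $v$. Then every admissible curve satisfies*
$$\mu(P_\gamma)\le CA\,(RL)^p\,\tau^{-\max\{p-q,0\}}\log^{q+1}(1/\tau).$$

*Proof.* Put $\delta_j:=RL\,2^{-j/p}$. Let $j_0$ and $j_1$ be the first indices with $\delta_j\le1$ and $\delta_j\le\tau$, respectively. Then $1\le J:=j_1-j_0\le C\log(1/\tau)$.

For $(x,s)\in P_\gamma$, choose a nearest point $\gamma(t)$ to $x$, and set $z_j:=\gamma(2^{-j}\lfloor2^jt\rfloor)$. Then $|z_j-z_{j-1}|\le\delta_j$. Also $|x-z_{j_1}|\le\sqrt s+3\tau$, which gives $(x,s)\in D^1(z_{j_1})$.

With $t_j:=1+(j_1-j)/J$, it follows that either $(x,s)\in D^2(z_{j_0})$, or
$$(x,s)\in D^{t_j}(z_j)\setminus D^{t_{j-1}}(z_{j-1})\qquad\text{for some }j_0<j\le j_1.$$
On the latter set, with $v$ the direction of $z_j-z_{j-1}$,
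$$\frac2J<|x-z_{j-1}|^2-|x-z_j|^2\le2\delta_j\bigl(1+|\langle x-z_j,v\rangle|\bigr).$$
By Markov's inequality, this set has measure at most $A(J\delta_j)^q$.

At level $j$, there are at most $2^j+1\le2(RL/\delta_j)^p$ possibilities for $z_j$ and for the pair $(z_j,z_{j-1})$. Therefore
$$\mu(P_\gamma)\le2A(RL)^p\Bigl(\delta_{j_0}^{-p}+J^q\sum_{j_0<j\le j_1}\delta_j^{q-p}\Bigr).$$
Finally, $\delta_{j_0}\ge1/2$, and $\tau/2\le\delta_j\le1$ in the sum. ∎

## 5 Reconstruction of the Underlying Curve

The algorithm collects a set $S$ of centres. These need not lie close to the curve, and the distant ones are discarded at the end.

**Algorithm 5.1 (Rough Curve Approximation).**

*Input:* A finite set of tests $X$ and the point $z_*$.

1. Let $y_1\in\mathcal G$ be nearest to $z_*$, and set $S:=\{y_1\}$.
2. Perform all tests in $X\cap D(S)$ not yet performed.
3. If some $y\in\mathcal G$ satisfies both conditions below, add it to $S$ and return to step 2.
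   - (a) $\frac12-\beta\le\operatorname{ex}_S(y)\le\frac12$.
   - (b) All tests in $X\cap D(y)\cap D(S)$ are positive.
4. Set $\tilde K:=\{y\in S:\text{the test }(y,8T)\text{ is positive}\}$.

*Output:* The finite set $\tilde K$.

**Theorem 5.2 (Termination).** *Let $X$ satisfy Lemma 4.2(i) and contain at most $mW$ positive tests, where $W\ge1$. Suppose that $n:=\lceil13W/\alpha^3\rceil$ satisfies $10n\le e^T$. Then Algorithm 5.1 stops after at most $3mn$ tests, and the Hausdorff distance between $\tilde K$ and $\gamma$ is at most $R\varepsilon/3$.*

*Proof.* Suppose that $n$ centres $y_1,\dots,y_n$ are chosen. They are distinct by (a). Put $S_i:=\{y_1,\dots,y_i\}$ and
$$\phi_i:=\frac1m\,\#\bigl(X\cap D(y_i)\setminus D(S_{i-1})\bigr).$$
By (a) and Lemma 4.2(i),
$$\sum_{i=2}^n\phi_i\le1+\frac{n-1}2+\frac{\alpha n}4.$$
Let $Y:=\{y_i:i\ge2,\ \phi_i\le\frac12+\alpha\}$. The same sum is at least $(n-1-\#Y)(\frac12+\alpha)$, so
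$$\#Y\ge\tfrac34\alpha n-2\ge\tfrac12\alpha n.$$

The sets $D(y_i)\setminus D(S_{i-1})$ are disjoint, so (a) gives $\nu(D(Y))\ge(\frac12-\alpha)\#Y$. Apply Lemma 4.1 with $k:=\lfloor\alpha^2n/6\rfloor>W/\alpha$. By Lemma 4.2(i), the resulting set $I$ satisfies
$$\#(X\cap D(I))\ge(\tfrac12+2\alpha)mk.$$

By (b), every negative test in $X\cap D(y_i)$ lies outside $D(S_{i-1})$. Since $I\subset Y$, the set $X\cap D(I)$ contains at most $(\frac12+\alpha)mk$ negative tests. It thus contains at least $\alpha mk>mW$ positive ones, a contradiction.

Hence the final set has $\#S<n$. Step 2 uses at most $2mn$ tests in total, and step 4 at most $n$.

We claim that $\operatorname{ex}_S\le1/2$ on the whole curve. Some curve point is within $3\tau$ of $y_1$ and has exposure at most $3\tau/2$. If the claim fails, connectedness gives a curve point with exposure exactly $(1-\beta)/2$. A point of $\mathcal G$ within $\tau\le\beta$ of it satisfies (a) by (3) and (b) by (2). The algorithm would then not have stopped.

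By (3), every curve point is therefore within $\sqrt{8\log(2n)}\le\sqrt{8T}$ of a centre. Step 4 keeps this centre. Every centre it keeps is within $\sqrt{8T}+2\tau\le R\varepsilon/3$ of the curve. ∎

## 6 Identification of Rough Sleeve Functions

**Theorem 6.1 (Upper Bounds).** *For all $d\ge2$, $L\ge1$, and $0<\varepsilon\le1/2$,*
$$n^{\rm det}\lesssim d^{\max\{1,p/2\}}(LH)^p,\qquad n^{\rm ran}\lesssim d\,(LH)^p.$$
*The algorithms also recover the curve within Hausdorff distance $\varepsilon/3$.*

*Proof.* For the deterministic algorithm, fix one set $X$ with both properties in Lemma 4.2. Apply Lemma 4.3 to its counting measure with $q=2$. Every admissible curve then has at most $mW$ positive tests in $X$, where
$$W:=C(RL)^p\,\tau^{-\max\{p-2,0\}}\log^3(1/\tau).$$

For the randomized algorithm, draw $X$ at random. The restriction of $\nu$ to $\Omega$ satisfies the hypothesis of Lemma 4.3 with $q=p$ and $A=e^2\,\mathbb E(1+|G_1|)^p$. By Markov's inequality, a fixed curve has at most $mW$ positive tests with probability at least $9/10$, where now
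$$W:=C(RL)^p\log^{p+1}(1/\tau).$$
This and Lemma 4.2(i) hold together with probability at least $4/5$. We abort any run that would exceed the $3mn$ tests of Theorem 5.2.

In both cases, $\log(10n)\le C(\Lambda+\log T)$ with $C$ independent of $C_0$. A sufficiently large $C_0$ thus ensures $10n\le e^T$, and Theorem 5.2 applies. Since $m\lesssim d$, $R\lesssim H$, and $1/\tau\lesssim\sqrt d$, the number of tests has the asserted order. The calibration costs $\lesssim dH$ further values.

In the original scale, $\tilde K$ is within Hausdorff distance $\varepsilon/3$ of $\gamma$. Choose $C/\varepsilon$ points $x_j\in B_1$ whose distances to $\tilde K$ form an $\varepsilon/3$-net of $\{\operatorname{dist}(x,\tilde K):x\in B_1\}$, and sample $f$ there. Define $\tilde f(x):=f(x_j)$, where $\operatorname{dist}(x_j,\tilde K)$ is closest to $\operatorname{dist}(x,\tilde K)$. The distances of $x$ and $x_j$ to $\gamma$ differ by at most $\varepsilon$, so $|f(x)-\tilde f(x)|\le\varepsilon$. ∎

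**Remark 6.2.** Neither adaptivity nor connectedness can be dropped from the deterministic bound. For fewer than $e^{d/32}$ points $x_i\in B_1$, (F2) gives a unit vector $u$ with $\langle x_i,u\rangle\le1/4$ for all $i$. These points do not distinguish the segments $[0,u/4]$ and $[0,u/2]$. Nor do they distinguish $\{0\}$ from $\{0,u/2\}$, which is essentially the example in [BS26].

## 7 Lower Bounds

In this section the profile is $g(t)=t$, so the samples are distances. Put $k:=\lceil2p\rceil$. We assume that $d\ge4k$ is sufficiently large and $\varepsilon\le1/24$ sufficiently small in terms of $p$.

A *hair* is a segment of length $4\varepsilon$, attached to a curve and traversed in both directions. If a curve in $B_{1/4}$ has Hölder constant $L/3$, it remains admissible after a hair is attached. Indeed, give one third of the time to each of the three resulting pieces and use the concavity of $t^{1/p}$.

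**Lemma 7.1 (Grid Curves).** *There is $\Delta_0=\Delta_0(p)\in(0,1/4]$ with the following property. For $0<\Delta\le\Delta_0$, put $M:=\min\{L/\Delta,\Delta^{-2}\}^p$. There is a grid $Z=\Delta\{0,\dots,2^l-1\}^k$ with $N_\Delta\in[cM,M]$ points, and a polygonal chain in $B_{1/4}\cap\mathbb R^k$ through $Z$ with Hölder constant at most $L/3$. This Hölder bound persists if a segment of length $\Delta$ is attached at every grid point.*

*Proof.* Choose $l$ maximal with $N:=2^{lk}\le c'M$, for a small constant $c'$. This is possible if $\Delta_0$ is small. The grid has diameter at most $\sqrt k\,\Delta N^{1/k}\le1/4$, because $k\ge2p$.

Follow the order (F4), spending time $1/N$ on each grid point, its segment, and the next edge. For $|s-t|\le1/N$, the displacement is at most $3\Delta N|s-t|$. Otherwise it is at most $C\Delta(N|s-t|)^{1/k}$. The Hölder constant is thus at most $C\Delta N^{1/p}\le L/3$. ∎

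The first obstruction is the number of unknown directions. Since the samples are exact real numbers, counting bits does not suffice.

**Proposition 7.2 (Combs).** *With $N:=N_{24\varepsilon}$, we have $n^{\rm ran}\ge c\,dN/\log(2N)$.*

*Proof.* Let $\Delta:=24\varepsilon$. At each grid point $b_j$, attach a tooth $[b_j,b_j+\Delta u_j]$, where the $u_j$ are independent uniform unit vectors in $V:=(\mathbb R^k)^\perp$. Fixing the random seed gives a deterministic algorithm with $n=n^{\rm ran}$ queries that succeeds with probability at least $2/3$ over the teeth. We may assume $n\le dN/16$.

Every unit vector $u\in V$ satisfies
$$\tfrac12\Delta|u-u_j|\le f(b_j+\Delta u)\le\Delta|u-u_j|.$$
Let $\hat u_j$ minimize the output $\tilde f(b_j+\Delta u)$ over a fixed finite $1/24$-net of the unit sphere of $V$. Success implies $|\hat u_j-u_j|\le1/4$ for all $j$.

For a fixed sequence $(j_1,\dots,j_n)$, simulate the algorithm by answering its $i$th query $x_i$ with the distance to the union of the chain and tooth $j_i$. This answer depends on the teeth only through $\langle x_i,u_{j_i}\rangle$. The true run always coincides with one of these $N^n$ simulations.

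Fix a simulation. For each tooth, build an orthonormal basis of $V$ by applying Gram–Schmidt to the $V$-components of its queries, then to $\hat u_j$, and completing the result. Each basis vector is chosen using only coordinates already revealed. By rotational invariance, the coordinate vectors of the $u_j$ in these bases are still independent and uniform.

At least $N/2$ indices occur at most $d/8$ times in the sequence. For each of them, success requires $u_j$ to be within $1/4$ of the span of its first $\lfloor d/8\rfloor+1\le\frac12\dim V$ basis vectors. By (F2), the simulation succeeds with probability at most $e^{-cdN}$. Hence $N^ne^{-cdN}\ge2/3$, which gives the assertion. ∎

For the other two obstructions, put
$$n:=n^{\rm det},\qquad w:=2\sqrt{\log(4n)/d}.$$
By (F2), for any $x_1,\dots,x_n$, every subspace of dimension at least $d/2$ contains a unit vector $u$ with
$$|\langle x_i,u\rangle|\le w|x_i|\qquad\text{for all }i.\tag{4}$$

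The second obstruction is that a query in $B_1$ inspects only a window of width about $d^{-1/2}$, and each window needs about $d$ queries.

**Proposition 7.3 (Hidden Hair).** *If $2w\le\Delta_0$, then $n>2^{-k-2}\,d\,N_{2w}$.*

*Proof.* Run the algorithm on the chain of Lemma 7.1 with $\Delta:=2w$. Call $b\in Z$ *close* to a query $x$ if
$$|x-b|^2\le\operatorname{dist}(x,Z)^2+w^2.$$
The squared distance splits over the coordinates, and its second differences along the grid equal $2\Delta^2>2w^2$. Each coordinate of a close point therefore has at most two possible values. So at most $2^k$ grid points are close to $x$.

If the assertion fails, some $b$ is close to at most $d/4$ queries. Choose $u$ orthogonal to these queries and to $\mathbb R^k$, satisfying (4). For every query $x$, close or not, and every $t$,
$$|x-b-tu|^2\ge|x-b|^2-\langle x,u\rangle^2\ge\operatorname{dist}(x,Z)^2.$$
Attaching the hair $[b,b+4\varepsilon u]$ thus changes no answer. It changes $f$ by $4\varepsilon$ at its tip, a contradiction. ∎

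The third obstruction dominates for $p>2$. A rough curve can imitate a small ball at all points that a deterministic algorithm inspects.

**Proposition 7.4 (Masking).** *If $w\le1/4$ and $h:=\min\{4\varepsilon w,w^2\}$, then $n>(L/(6h))^p$.*

*Proof.* Answer each query $x_i$ by $\operatorname{dist}(x_i,B_h)$. These answers are correct for the star joining the origin to the projections of the $x_i$ onto $B_h$. If each ray is traversed in time $1/n$, the star has Hölder constant at most $2hn^{1/p}$. If the assertion fails, this is at most $L/3$.

Choose $u$ as in (4). For $0\le t\le4\varepsilon$, we have both
$$|x_i-tu|\ge|x_i|-4\varepsilon w\qquad\text{and}\qquad|x_i-tu|\ge|x_i|\sqrt{1-w^2}\ge|x_i|-w^2.$$
So the hair $[0,4\varepsilon u]$ changes no answer. It changes $f$ by at least $4\varepsilon-h\ge3\varepsilon$ at its tip, a contradiction. ∎

**Theorem 7.5 (Optimality).** *There are $d_0,\varepsilon_0>0$, depending only on $p$, such that*
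$$n^{\rm det}\gtrsim d^{\max\{1,p/2\}}(LH)^p$$
*whenever $d\ge d_0$, $\varepsilon\le\varepsilon_0$, and $1\le L\le H$. If also $\varepsilon\le d^{-1/2}$, then $n^{\rm ran}\gtrsim d\,(LH)^p$.*

*Proof.* Since $L\le H$, every spacing $\Delta\le\Delta_0$ with $1/\Delta\gtrsim H$ gives $N_\Delta\gtrsim(LH)^p$. The randomized bound thus follows from Proposition 7.2.

By Theorem 6.1, $\log(4n)\le C\Lambda$, so $1/w\gtrsim\sqrt d$. If $2w>\Delta_0$, then $d\lesssim1$ and $1/\varepsilon\gtrsim H$. In this case, Proposition 7.2 gives the deterministic bound as well.

Now let $2w\le\Delta_0$. Since $1/h\gtrsim\sqrt d\,H$, Proposition 7.4 gives $n\gtrsim d^{p/2}(LH)^p$. The bound $n\gtrsim d\,(LH)^p$ follows from Proposition 7.2 if $\varepsilon^{-1}\ge\sqrt d$, and from Proposition 7.3 otherwise. ∎

**Remark 7.6.** In Propositions 7.3 and 7.4, every nearest point to a query remains nearest after the hair is attached. Both bounds therefore persist if each query also returns an adversarially chosen nearest curve point. For fixed $L$ and $\varepsilon$, such projections do not improve the deterministic exponent of $d$.

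## 8 Conclusion

Curve-based sleeve functions remain polynomially tractable without well-separation, smoothness, or injectivity of the curve. For rectifiable curves, the optimal deterministic number of samples is $dL/\varepsilon+d^{3/2}L$ up to logarithms. For Hölder exponents below $1/2$, a curve can adapt its fine structure to any deterministic sampling rule, and randomization becomes polynomially better.

These results count exact function values only. The search in Algorithm 5.1 takes exponential time, the deterministic test set comes from a probabilistic existence proof, and the logarithmic factors have not been optimized. An efficient method with the same sample count remains open, as does the exact randomized complexity for $\varepsilon>d^{-1/2}$.
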